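# Exact conditions for a unique Nash equilibrium in aggregative games, beyond monotonicity

Claude

*Autonomous unpublished manuscript*

*Abstract*— We characterize the price maps for which an aggregative game has exactly one Nash equilibrium for all nonnegative compact convex strategy sets and all strongly convex private costs. The price may be nonlinear and nonseparable, provided it is twice continuously differentiable and its Jacobian, together with a common quadratic cost, is positive definite. For separable, convex and strictly increasing prices the criterion becomes explicit, and convex private costs suffice. With $m\ge2$ resources and any number of players, the sharp bound on the exponent of a power-law price is $(3m+1)/(m-1)$, whereas monotonicity stops at $3$. When the general criterion holds strictly, a decentralized iteration converges linearly to the equilibrium. When its population-independent version holds strictly, $O(\log(N/\varepsilon))$ broadcasts give accuracy $\varepsilon$ for $N$ players, for a fixed price map and a fixed bound on the mean demand. We apply the results to electric vehicle charging.

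## I. INTRODUCTION

In electricity markets, road networks and communication systems, many users share a moderate number of resources whose prices respond to total demand. The operator of such a system knows the prices, but seldom the constraints and preferences of the users. Two questions follow. Which prices guarantee a single equilibrium whatever these private data are? Can that equilibrium be reached by exchanging only aggregate information?

Paccagnan, Kamgarpour and Lygeros [1] approached both questions through monotone variational inequalities. For affine prices they proved, under definiteness assumptions, that the Nash equilibrium (NE) is unique and that a decentralized projection method finds it. For nonlinear prices their uniqueness statement requires the Jacobian of the game to be positive definite. Sufficient conditions for this property were later given in [2].

Separable prices have been studied at length in routing games. Uniqueness holds for certain costs of low degree [3] and for special strategy sets [4], [5], but fails in general [6]. The closest result to ours is due to Harks [7, Theorems 1 and 3]. He considers classes of nondecreasing scalar prices $g$, with $sg(s)$ convex, that are closed under positive affine transformations. Such a class gives a unique NE in all $N$-player games with compact convex strategy sets if and only if, for each member, $g+sg'$ is strictly increasing and
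$$s\,g''(s)\le\Big(2+\frac4{N-1}\Big)g'(s).\tag{1}$$
The same condition characterizes strict monotonicity. That result lets the number of resources vary, so it leaves open what happens in a given market. It also does not cover nonseparable prices. For a single good, necessary and sufficient conditions go back to [8].

We fix the price map, and with it the number $m$ of resources. Uniqueness then turns out to be strictly weaker than monotonicity. The idea is to keep the players' optimality conditions separate instead of adding them. Each condition confines one player's displacement to an ellipsoid. All these ellipsoids have the same shape, so their Minkowski sum can be computed exactly.

This leads to three results.

1. For $C^2$ prices satisfying a definiteness assumption, we give a necessary and sufficient condition for uniqueness under all strongly convex private costs (Propositions 1 and 2).
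2. For separable, convex and strictly increasing prices with bounded relative curvature, we obtain an explicit criterion, exact over all populations and all convex private costs (Proposition 3). In particular, $N$ can be replaced by $m$ in (1), and this is sharp for every $N\ge m\ge2$ (Corollary 1).
3. Under the strict forms of the conditions in item 1, we give two decentralized algorithms that need no monotonicity of the game (Propositions 4 and 5).

Section II treats existence and uniqueness, Section III the algorithms, and Section IV vehicle charging. Section V closes with open questions.

### Notation

The Euclidean norm is $|\cdot|$, the vector of ones is $\mathbf 1$, and $e_r$ is the $r$-th unit vector. Players are indexed by $i,j$ and resources by $r$. For $s\in\mathbb R^m$ and $I\subset\{1,\dots,m\}$, the vector $s_I$ agrees with $s$ on $I$ and vanishes elsewhere. The letter $\Pi$ denotes a partition of $\{1,\dots,m\}$. Given a symmetric matrix $M\succ0$, we write $\langle a,b\rangle=a^\top M^{-1}b$ and $\|a\|=\langle a,a\rangle^{1/2}$, and we set
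$$\psi(w,h)=\|w\|\,\|w+h\|-\langle w,w+h\rangle .$$
The function $\psi(w,\cdot)$ is convex, is $2\|w\|$-Lipschitz for $\|\cdot\|$, and vanishes at $0$. When $M=M(s)$ depends on a point, we write $\|\cdot\|_s$ and $\psi_s$.

## II. AGGREGATIVE GAMES AND UNIQUENESS OF EQUILIBRIA

### A. Game formulation

Each of $N$ players selects $x_i\in K_i$ to minimize
$$f_i(x_i)+x_i^\top Qx_i+g\Big(\frac1N\sum_jx_j\Big)^{\!\top}x_i .$$
The *private data* of player $i$ are a nonempty compact convex set $K_i\subset\mathbb R^m_+$ and a continuous convex function $f_i:K_i\to\mathbb R$, extended by $+\infty$ outside $K_i$. The costs of [1] correspond to $f_i=0$. We write $K=\prod_iK_i$. A NE is a point of $K$ at which no player gains from a unilateral change.

We take $x_i/N$ as the decision variable and divide the costs by $N$. After renaming the private data, the costs become
$$J_i(x)=f_i(x_i)+\tfrac12x_i^\top Px_i+g(s)^\top x_i,\qquad s=\sum_jx_j,\tag{2}$$
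with $P=N(Q+Q^\top)$ and the same $g$. We use (2) throughout, and define
$$G(s)=Dg(s),\qquad M(s)=P+\tfrac12\big(G(s)+G(s)^\top\big),\qquad H(s,\xi)=\sum_r\xi^r\,\nabla^2g_r(s).$$

**Assumption 1:** The map $g$ is $C^2$ on an open set containing $\mathbb R^m_+$, and $M(s)\succ0$ for all $s\in\mathbb R^m_+$.

### B. Tools

Let $T_i(x)=Px_i+g(s)+G(s)^\top x_i$ be the gradient of $J_i-f_i$ with respect to $x_i$. Every NE solves the variational inequality
$$-T_i(x)\in\partial f_i(x_i),\qquad i=1,\dots,N.\tag{3}$$
The converse holds when each $J_i-f_i$ is convex in $x_i$. We use the following classical facts; see [9]–[11].

**Theorem 1:**

(a) A continuous map from a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point. If $F$ is continuous on a closed ball with center $c$, and $(u-c)^\top F(u)\ge0$ on its boundary, then $F$ has a zero in the ball.

(b) A continuous, locally injective map $\Psi:\mathbb R^n\to\mathbb R^n$ with $|\Psi(u)|\to\infty$ as $|u|\to\infty$ is a homeomorphism of $\mathbb R^n$. (This is invariance of domain combined with the global inversion theorem.)

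(c) If $f$ is proper, closed and convex, and $A+A^\top\succ0$, then $0\in\partial f(x)+Ax+b$ has exactly one solution, which is continuous in $(A,b)$.

(d) A game with nonempty compact convex strategy sets has a NE if each cost is continuous and is convex in the player's own variable.

The next lemma describes the ellipsoids mentioned in the introduction.

**Lemma 1:** Let $M\succ0$ be symmetric and let $b_1,\dots,b_N\in\mathbb R^m$.

(a) If $d_i^\top(Md_i+b_i)\le0$, then $\|2Md_i+b_i\|\le\|b_i\|$. If this holds for all $i$ and $v=\sum_id_i$, then $\|2Mv+\sum_ib_i\|\le\sum_i\|b_i\|$. The last inequality is strict if one of the hypotheses is strict.

(b) Suppose $\|2Mv+\sum_ib_i\|<\sum_i\|b_i\|$. Then there is $d\ne0$ with $\sum_id_i=v$ such that $d_i^\top(Md_i+b_i)<0$ whenever $d_i\neq0$.

(c) If $d^\top(Md+w+h)\le0$, then $2w^\top d\le\psi(w,h)$.

*Proof:* Part (a) follows from the triangle inequality and the identity
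$$4d^\top(Md+b)=\|2Md+b\|^2-\|b\|^2 .$$
For (b), define $d_i$ by
$$2Md_i+b_i=\frac{\|b_i\|}{\sum_j\|b_j\|}\Big(2Mv+\sum_jb_j\Big).$$
Then $\sum_id_i=v$. If $b_i=0$, then $d_i=0$. If $b_i\ne0$, which happens for some $i$, the identity gives $d_i^\top(Md_i+b_i)<0$.

For (c), write $2w^\top d=\langle w,2Md+w+h\rangle-\langle w,w+h\rangle$, then apply the Cauchy–Schwarz inequality and (a). ∎

**Lemma 2:** Let $\chi:\mathbb R^m\to\mathbb R$ be convex with $\chi(0)=0$. If $x_i\ge0$ and $\sum_ix_i=s$, then
$$\sum_i\chi(x_i)\le\max_\Pi\sum_{I\in\Pi}\chi(s_I).$$

*Proof:* The left side is convex on a product of $m$ simplices, so it is maximal at a vertex. At a vertex, each resource is held by a single player. ∎

### C. Existence and uniqueness of NE: general prices

For a profile $x\ge0$ with aggregate $s$, and for $v\in\mathbb R^m$, put
$$b_i=\big(G(s)+H(s,x_i)\big)v,\qquad B(s)=2M(s)+NG(s)+H(s,s).$$
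Then $B(s)v=2M(s)v+\sum_ib_i$. Our criterion is
$$\sum_{i=1}^N\|b_i\|_s\le\|B(s)v\|_s.\tag{$C_N$}$$
We say that it holds *strictly* at $x$ if the inequality is strict for every $v\ne0$.

**Proposition 1 (Exact criterion):** Fix $N$, $P$ and $g$ satisfying Assumption 1.

(i) The game has exactly one NE for all private data with strongly convex $f_i$ if and only if $(C_N)$ holds for all $x\ge0$ and all $v$. Otherwise, some such game has at least two NE.

(ii) If $(C_N)$ holds strictly at every $x\in K$, the game has exactly one NE for arbitrary convex $f_i$.

*Proof:* For $d\in\mathbb R^{Nm}$ and $v=\sum_id_i$, differentiation gives
$$\pi_i(x,d):=d_i^\top\big(DT(x)d\big)_i=d_i^\top\big(M(s)d_i+b_i\big).\tag{4}$$

*Sufficiency.* Let $\nu>0$ be a common modulus of strong convexity in case (i), and let $\nu=0$ in case (ii). For $x\in K$ we claim that
$$\pi_i(x,d)\le-\nu|d_i|^2\ \text{ for all } i\quad\Longrightarrow\quad d=0.\tag{5}$$
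In case (i), a nonzero $d$ would contradict $(C_N)$ by Lemma 1(a). In case (ii), the same lemma forces $v=0$. Then all $b_i$ vanish, and (4) gives $d=0$.

Lemma 1(a) also excludes $\pi_i(x,d)<0$ when only the $i$-th block of $d$ is nonzero. Hence $J_i-f_i$ is convex in $x_i$, and the NE are exactly the solutions of (3).

Let $X(u)$ have blocks $(\mathrm{Id}+\partial f_i)^{-1}(u_i)$, and consider the normal map [12]
$$\Psi(u)=T(X(u))+u-X(u).$$
The map $X$ sends the zeros of $\Psi$ onto the solutions of (3). Moreover, $\Psi$ is continuous, and $\Psi-\mathrm{Id}$ is bounded because $X$ takes values in $K$. By Theorem 1(b), it remains to prove local injectivity.

Suppose that $u^k\ne\tilde u^k$ converge to the same point $u$ and that $\Psi(u^k)=\Psi(\tilde u^k)$. The points $x^k=X(u^k)$ and $y^k=X(\tilde u^k)$ differ, since otherwise $u^k=\tilde u^k$. We have $u_i^k-x_i^k\in\partial f_i(x_i^k)$, and likewise for $y^k$. Therefore
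$$(x_i^k-y_i^k)^\top\big(T_i(x^k)-T_i(y^k)\big)\le-\nu|x_i^k-y_i^k|^2\quad\text{for all } i.$$
Divide by $|x^k-y^k|^2$ and pass to a subsequence along which $(x^k-y^k)/|x^k-y^k|$ converges. Since $T$ is $C^1$, the limit is a unit vector contradicting (5) at $X(u)$.

*Necessity.* Suppose $(C_N)$ fails at $(x,v)$. By continuity we may assume that all entries of $x$ are positive. Lemma 1(b) gives $d\ne0$ with $\pi_i:=\pi_i(x,d)<0$ whenever $d_i\ne0$. Put $a_{ij}=d_i^\top D_{x_j}T_i(x)\,d_j$, so that $\pi_i=\sum_ja_{ij}$.

Assume first that $a_{ii}<0$ for some $i$. Take $K_j=\{x_j\}$ for $j\ne i$, and let $K_i$ be a short segment through $x_i$ in direction $d_i$. Let $f_i$ be $\frac\nu2|\cdot|^2$ plus a linear function. For small $\nu>0$, the cost $J_i$ is strictly concave on $K_i$. Choose the linear function so that the two endpoints have equal cost. Both endpoints then give a NE.

Assume now that all $a_{ii}\ge0$. Choose $\nu>0$ with $\pi_i+\nu|d_i|^2<0$ whenever $d_i\ne0$, and set
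$$K_i=\{x_i+\epsilon t_id_i:|t_i|\le1\},\qquad f_i(\xi)=-T_i(x)^\top\xi+\tfrac\nu2|\xi-x_i|^2 .$$
As $\epsilon\to0$, uniformly in $t\in[-1,1]^N$,
$$\epsilon^{-2}\,\frac{\partial J_i}{\partial t_i}=\sum_ja_{ij}t_j+\nu|d_i|^2t_i+o(1).$$
Let $d_i\neq0$. If $t_j=1$ for all $j\ne i$, the right side is at most $\pi_i+\nu|d_i|^2+o(1)<0$ for every $t_i\in[-1,1]$. Thus $t=\mathbf 1$ is a NE for small $\epsilon$. Reversing the signs shows that $t=-\mathbf 1$ is another. ∎

The necessity construction uses $g$ only near the aggregate of $x$. We next remove the population size from the criterion.

**Proposition 2 (All populations):** Let $P=0$ and let Assumption 1 hold. Fix $s\ge0$ and $v\neq0$. Then $(C_N)$ holds for every $N$ and every $x\ge0$ with aggregate $s$ if and only if
$$\sum_{I\in\Pi}\psi_s\big(G(s)v,\,H(s,s_I)v\big)\le2v^\top M(s)v\quad\text{for all }\Pi.\tag{$C_\infty$}$$
If $(C_\infty)$ is strict, so are all these inequalities $(C_N)$. If $(C_\infty)$ fails, then for every large $N$, $(C_N)$ fails at some such $x$.

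*Proof:* Put $w=Gv$. Then $\langle w,2Mv\rangle=2v^\top Mv>0$, so $w\ne0$. By Lemma 2, $(C_\infty)$ implies $\sum_i\psi(w,b_i-w)\le\langle w,2Mv\rangle$. This gives
$$\|w\|\sum_i\|b_i\|\le\langle w,Bv\rangle\le\|w\|\,\|Bv\|,$$
and strictness is preserved.

Conversely, give the vectors $s_I$, $I\in\Pi$, to distinct players, and add $k$ players with $x_i=0$. With $b_I=w+H(s,s_I)v$, condition $(C_N)$ reads
$$\sum_I\|b_I\|\le\Big\|kw+2Mv+\sum_Ib_I\Big\|-k\|w\|.$$
As $k\to\infty$, the right side tends to $\langle w,2Mv+\sum_Ib_I\rangle/\|w\|$. The limiting inequality is $(C_\infty)$ for $\Pi$. ∎

### D. Existence and uniqueness of NE: separable prices

In this subsection we replace Assumption 1 by the following, which allows $g_r'(0)=0$.

**Assumption 2:** We have $P=0$ and $g(s)=(g_r(s_r))_r$. Each $g_r$ is convex, strictly increasing, $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$, and
$$q_r:=\sup_{s>0}\frac{s\,g_r''(s)}{g_r'(s)}<\infty .$$

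For $q\ge0$ and $\mu\in[0,1]$, let
$$\varphi(q,\mu)=\sqrt{1+q(q+2)\mu}-1-q\mu .$$
This function is concave in $\mu$, and it vanishes if $q=0$ or $\mu\in\{0,1\}$. For $0<\mu<1$ it is strictly increasing in $q$, because $1+q>\sqrt{1+q(q+2)\mu}$ when $q>0$.

**Lemma 3:** Let $M=\operatorname{diag}(M_r)\succ0$, $w\ne0$ and $\mu_r=w_r^2/(M_r\|w\|^2)$. Let $\beta\ge0$, and let $\theta_i\in\mathbb R^m_+$ satisfy $\sum_i\theta_i=\mathbf 1$. If $h_i^r=\beta_r\theta_i^rw_r$, then
$$\sum_i\psi(w,h_i)\le\|w\|^2\sum_r\varphi(\beta_r,\mu_r).$$
Equality holds when the $\theta_i$ are $e_1,\dots,e_m$.

*Proof:* By homogeneity, take $\|w\|=1$. By Lemma 2, we may assume that each $\theta_i$ is the indicator of a block $I$ of a partition. Put
$$A_r=\beta_r\mu_r,\quad V_r=\beta_r^2\mu_r-A_r^2,\quad A=\sum_{r\in I}A_r,\quad V=\sum_{r\in I}\beta_r^2\mu_r-A^2 .$$
Then $V_r\ge0$ and $0\le V\le\sum_{r\in I}V_r$. The term of block $I$ equals
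$$\Phi(A,V):=\sqrt{(1+A)^2+V}-(1+A).$$
The function $\Phi$ is nonincreasing in $A$. In $V$ it is increasing, concave and zero at $0$, hence subadditive. Therefore
$$\Phi(A,V)\le\sum_{r\in I}\Phi(A,V_r)\le\sum_{r\in I}\Phi(A_r,V_r)=\sum_{r\in I}\varphi(\beta_r,\mu_r),$$
with equality when $I$ is a singleton. ∎

**Proposition 3 (Separable prices):** Under Assumption 2, the game has exactly one NE for every $N$ and all convex private data if and only if
$$\Lambda:=\max\Big\{\sum_{r=1}^m\varphi(q_r,\mu_r):\ \mu\ge0,\ \mathbf 1^\top\mu=1\Big\}\le2.\tag{6}$$

*Proof:* Each $J_i$ is convex in $x_i\ge0$, so a NE exists by Theorem 1(d).

*Sufficiency.* Let $x,y$ be NE with aggregates $s,t$. Put $d=x-y$ and $\Delta=g(s)-g(t)$. Discard the resources with $s_r=t_r=0$, on which $x$ and $y$ vanish. For the others, define
$$M_r=g_r'(\max\{s_r,t_r\})>0,\qquad\beta_r=\min\{s_r,t_r\}\,\frac{g_r'(s_r)-g_r'(t_r)}{\Delta_r},$$
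with $\beta_r=0$ if $s_r=t_r$. Between $s_r$ and $t_r$ we have $0\le\min\{s_r,t_r\}\,g_r''\le q_rg_r'$. Integration gives $0\le\beta_r\le q_r$.

Let $\theta_i^r$ be the share of player $i$ in resource $r$, taken at the equilibrium where that resource has the smaller load. Break ties in favor of $y$, and use $1/N$ if that load is zero. Expanding in each of the cases $s_r\ge t_r$ and $s_r<t_r$ gives
$$T_i^r(x)-T_i^r(y)=M_rd_i^r+\Delta_r+h_i^r,\qquad h_i^r=\beta_r\theta_i^r\Delta_r .$$
Set $M=\operatorname{diag}(M_r)$. By (3) and monotonicity of $\partial f_i$,
$$d_i^\top(Md_i+\Delta+h_i)\le0\quad\text{for all } i.\tag{7}$$

Suppose $\Delta\ne0$. Convexity gives $|\Delta_r|\le M_r|s_r-t_r|$. Together with Lemmas 1(c) and 3, this yields
$$2\|\Delta\|^2\le2\Delta^\top(s-t)\le\|\Delta\|^2\sum_r\varphi(\beta_r,\mu_r)\le2\|\Delta\|^2 .$$
The first inequality is therefore an equality, so each $g_r'$ is constant between $s_r$ and $t_r$. Then $\beta=0$ and the third expression vanishes, a contradiction. Hence $\Delta=0$, and (7) gives $d=0$.

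*Necessity.* If $\Lambda>2$, choose $\mu$ and loads $s_r>0$ such that $\sum_r\varphi(\beta_r,\mu_r)>2$, where now $\beta_r=s_rg_r''(s_r)/g_r'(s_r)$. Let $v_r=\sqrt{\mu_r/g_r'(s_r)}$, so that $\|Gv\|_s^2=v^\top M(s)v=1$. By the equality case of Lemma 3, $(C_\infty)$ fails for the partition into singletons. Near $s$, the map $g$ is $C^2$ and $M\succ0$. The local constructions in Propositions 2 and 1 therefore give a game with two NE for every large $N$. ∎

**Corollary 1 (Sharp exponent):** Let $m\ge2$. Under Assumption 2, the NE is unique for every $N$ and all convex private data if
$$s\,g_r''(s)\le\Big(2+\frac4{m-1}\Big)g_r'(s)\quad\text{for all } r \text{ and } s>0.\tag{8}$$
This covers nonconstant polynomials with nonnegative coefficients and degree at most $p_m:=(3m+1)/(m-1)$. Conversely, for every real $p>p_m$ and every $N\ge m$, some game with $P=0$, $f_i=0$ and $g_r(s)=s^p+p-1$ has at least two NE.

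*Proof:* By concavity, $\sum_r\varphi(q,\mu_r)\le m\varphi(q,1/m)$ on the simplex. Squaring shows that
$$m\varphi(q,1/m)=\sqrt{m^2+mq(q+2)}-m-q\le2\iff(m-1)q\le2(m+1).\tag{9}$$
This proves the first claim.

For the converse, let $K_i=\{0\}$ for $i>m$. For $i\le m$, let $K_i$ consist of the points
$$(1-\eta)e_i+\frac{2\eta}{m-1}(\mathbf 1-e_i),\qquad0\le\eta\le\bar\eta .$$
If these $m$ players all use the same $\eta$, every load is $1+\eta$. The derivative of each player's cost in its own parameter is then
$$\Gamma(\eta)=(1+\eta)^p+p-1+p(1+\eta)^{p-1}\Big(\eta-1+\frac{4\eta}{m-1}\Big).$$
We have $\Gamma(0)=0$ and $\Gamma'(0)=p(p_m-p)<0$. Choose $\bar\eta\in(0,1)$ with $\Gamma(\bar\eta)<0$. Since each cost is convex in the player's own parameter, both $\eta=0$ and $\eta=\bar\eta$ are NE. ∎

*Remark 1:* For affine $g$, condition $(C_N)$ reduces to $v^\top(M+NG)v\ge0$. Hence Proposition 1(ii) contains [1, Proposition 1] for compact strategy sets, which a translation moves into the orthant.

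For $N>m$, condition (8) is strictly weaker than (1). The additional range is out of reach even for Rosen's weighted monotonicity [11] on the orthant. To see this, normalize the weights so that $0<\omega_j\le\omega_1=1$. Let player 1 hold the entire load $s$ of a resource $r$. On that resource use the direction of [7, Lemma 2], namely $d_1=-1$ and $d_j=2/(N-1)$ for $j>1$. Then
$$\sum_i\omega_i\pi_i\le\Big(2+\frac4{N-1}\Big)g_r'(s)-s\,g_r''(s),$$
which is negative wherever (1) fails.

## III. ALGORITHMS

The projection methods of [1] rely on monotonicity. We instead iterate on the aggregate, and increase the players' effect on the price gradually from zero. This combines backward replies, familiar from Cournot theory [13], with the principle of continuation [10].

Throughout this section Assumption 1 holds. An aggregator knows $g$, $P$, $N$ and a number $R$ such that
$$\sum_iK_i\subset S:=\{s\ge0:\mathbf 1^\top s\le R\}.$$
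In the original variables, $R$ bounds the mean demand. Let $U$ be the set of points within distance $\rho_0$ of $S$. We take $\rho_0>0$ so small that, on $U$, the map $g$ is $C^2$ and $M\succeq\alpha I$ for some $\alpha>0$. Write $W=P+G^\top$.

**Definition 1 (Reply and residual):** For $z\in U$ and $\tau\in(0,1]$, the reply $x_i(z,\tau)$ is the solution of
$$0\in\partial f_i(x_i)+g(z)+\tau W(z)x_i.\tag{10}$$
The residual is $E_\tau(z)=z-\tau\sum_ix_i(z,\tau)$.

Both are well defined and continuous by Theorem 1(c).

**Definition 2 ($\tau$-equilibrium):** For $\tau\in[0,1]$, a $\tau$-equilibrium is a pair $(y,t)$ such that $t=\tau\sum_iy_i$ and each $y_i$ solves (10) with $z=t$.

Such a point $t$ lies in $S$. There is a $0$-equilibrium with $t=0$, obtained by minimizing $f_i(y_i)+g(0)^\top y_i$. Every zero of $E_\tau$ gives a $\tau$-equilibrium, and the $1$-equilibria are the solutions of (3).

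**Lemma 4:** Let $(y,t)$ be a $\tau'$-equilibrium, let $\tau\in(0,1]$, and let $z=t+v\in U$. Put
$$\Delta=g(z)-g(t),\qquad d_i=\tau\big(x_i(z,\tau)-y_i\big),\qquad h_i=\big(G(z)-G(t)\big)^\top\tau'y_i .$$
Then
$$d_i^\top\big(M(z)d_i+\Delta+h_i+\zeta_i\big)\le0,\qquad E_\tau(z)=v-\sum_id_i-\zeta_0,\tag{11}$$
where $\sum_{i=0}^N|\zeta_i|\le R\,(1+\max_U|W|)\,|\tau-\tau'|$.

*Proof:* Monotonicity of $\partial f_i$ gives
$$d_i^\top\big(\Delta+\tau W(z)x_i(z,\tau)-\tau'W(t)y_i\big)\le0 .$$
This is the inequality in (11), with $\zeta_i=(\tau-\tau')W(z)y_i$. The identity holds with $\zeta_0=(\tau-\tau')\sum_iy_i$. Finally, $\sum_i|y_i|\le R$ because $y_i\ge0$. ∎

### A. Continuation with a matrix gain

Fix $n\in\mathbb N$ and let $\tau_k=\min\{1,k/n\}$. Consider the iteration
$$z^0=0,\qquad z^{k+1}=F_{\tau_{k+1}}(z^k),\qquad F_\tau(z):=z-2B(z)^{-1}M(z)E_\tau(z).\tag{12}$$
The ratio of the two sides of $(C_N)$ bounds its rate of convergence.

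**Proposition 4 (Linear convergence):** Suppose $(C_N)$ holds strictly at every $x\ge0$ with aggregate in $S$. Let $\kappa<1$ be the maximum of $\sum_i\|b_i\|_s/\|B(s)v\|_s$ over these $x$ and $|v|=1$, and fix $\kappa'\in(\kappa,1)$. There are $n_0$ and $C$, independent of the private data, such that for $n\ge n_0$ iteration (12) is well defined and
$$\max_i|x_i(z^k,1)-x_i^\star|\le C(\kappa')^{k-n}\qquad(k\ge n),$$
where $x^\star$ is the unique NE.

*Proof:* Proposition 1(ii) and its proof show that $x^\star$ exists and is the only solution of (3). Strictness makes $B$ invertible on $S$, and hence on $U$ after reducing $\rho_0$. For $t\in S$ define the norm $|v|_t=\|B(t)v\|_t$. These norms depend continuously on $t$ and are uniformly equivalent to $|\cdot|$.

*Local estimate.* In the setting of Lemma 4, put $b_i=(G(t)+H(t,\tau'y_i))v$. Write $\mathrm{err}$ for any term of size $o(|v|)+O(|\tau-\tau'|)$, uniformly in $t\in S$ and in the private data. Taylor's formula gives $\Delta+h_i+\zeta_i=b_i+\mathrm{err}$.

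By (11) and Lemma 1(a), $|d_i|=O(|v|+|\tau-\tau'|)$. We may therefore replace $M(z)$, $B(z)$ and $\|\cdot\|_z$ by their values at $t$ at the cost of $\mathrm{err}$. This gives
$$\|2M(t)d_i+b_i\|_t\le\|b_i\|_t+\mathrm{err},\qquad B(t)\big(F_\tau(z)-t\big)=\sum_i\big(2M(t)d_i+b_i\big)+\mathrm{err}.$$
The profile $\tau'y$ is nonnegative and has aggregate $t$, so $\sum_i\|b_i\|_t\le\kappa|v|_t$. Hence there are $\rho,C_1>0$ such that $|z-t|_t\le\rho$ implies $z\in U$ and
$$|F_\tau(z)-t|_t\le\kappa'|z-t|_t+C_1|\tau-\tau'|.\tag{13}$$

*Tracking.* We show by induction, for $k\le n$, that some $\tau_k$-equilibrium $(y^k,t^k)$ satisfies $|z^k-t^k|_{t^k}\le\rho$. For $k=0$ take $t^0=0$.

Let $\sigma=C_1/(n(1-\kappa'))$, which is at most $\rho$ for large $n$. By (13), $F_{\tau_{k+1}}$ maps $\{z:|z-t^k|_{t^k}\le\sigma\}$ into itself. A fixed point $t^{k+1}$ in this set gives a $\tau_{k+1}$-equilibrium. By uniform continuity, $|\cdot|_{t^{k+1}}\le(1+\gamma_n)|\cdot|_{t^k}$, where $\gamma_n\to0$ independently of $k$ and of the private data. Consequently
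$$|z^{k+1}-t^{k+1}|_{t^{k+1}}\le(1+\gamma_n)\big(\kappa'\rho+C_1/n+\sigma\big)\le\rho$$
for all large $n$.

Finally, $t^n=\sum_ix_i^\star$. Applying (13) with $\tau=\tau'=1$ gives $|z^k-t^n|_{t^n}\le\rho(\kappa')^{k-n}$ for $k\ge n$. The bound $|d_i|=O(|v|)$ transfers this rate to the replies. ∎

### B. Logarithmically many rounds

The rate $\kappa$ may approach one as $N$ grows. For $P=0$ and a symmetric affine price it equals $N/(N+2)$. Under $(C_\infty)$ we can do better by working with prices and using the ellipsoid method. We need one fact about that method [14]: any half of an ellipsoid in $\mathbb R^m$, cut through its center, lies in an explicit ellipsoid whose volume is at most $e^{-1/(2m+2)}$ times the original volume.

A *round* consists of broadcasting $(z,\tau)$ and receiving the exact sum of the replies.

**Proposition 5 (Large populations):** Let $P=0$, and suppose $(C_\infty)$ is strict for all $s\in S$ and $v\ne0$. There is an algorithm that, for every $N$, all convex private data with $\sum_iK_i\subset S$, and every $\varepsilon\in(0,\frac12]$, stops after at most $C\log(N/\varepsilon)$ rounds. Its last replies satisfy $\max_i|x_i-x_i^\star|\le\varepsilon$, where $x^\star$ is the unique NE. The constant $C$ depends only on $g$ (hence on $m$) and on $R$.

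*Proof:* By Propositions 1 and 2, $x^\star$ exists and is the only solution of (3). All constants and remainders below depend only on $g$ and $R$.

*Local estimate.* By compactness, there is $\delta>0$ such that on $S$ the left side of $(C_\infty)$ is at most $2v^\top M(s)v-2\delta|v|^2$. In the setting of Lemma 4, apply Lemma 1(c), the Lipschitz property of $\psi$, and Lemma 2. This gives
$$2\Delta^\top\sum_id_i\le\max_\Pi\sum_{I\in\Pi}\psi_z\big(\Delta,(G(z)-G(t))^\top t_I\big)+O(|\tau-\tau'|\,|v|).$$
The sum over $I$ has at most $m$ terms, regardless of $N$. Each term equals $\psi_t(G(t)v,H(t,t_I)v)+o(|v|^2)$. Since $\Delta^\top v=v^\top M(t)v+o(|v|^2)$, the identity in (11) yields
$$\Delta^\top E_\tau(z)\ge\delta|v|^2-o(|v|^2)-O(|\tau-\tau'|\,|v|).$$

On $U$, the map $g$ is Lipschitz and $\alpha$-strongly monotone, so $|v|$ and $|\Delta|$ are comparable. By Theorem 1(a), every $\lambda$ with $|\lambda-g(t)|\le\alpha\rho_0$ has a preimage in $U$, which is unique. Write $\mathcal E_\tau(\lambda)=E_\tau(g^{-1}(\lambda))$. There are thus $a,\rho,C_2>0$ such that, whenever $\Delta=\lambda-g(t)$ satisfies $|\Delta|\le\rho$,
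$$\Delta^\top\mathcal E_\tau(\lambda)\ge a|\Delta|^2-C_2|\tau-\tau'|\,|\Delta|.\tag{14}$$
If $\tau=\tau'$, then (11) and Lemma 1(a) also give, after enlarging $C_2$,
$$|d_i|\le C_2|\Delta|,\qquad|\mathcal E_\tau(\lambda)|\le C_2N|\Delta|.\tag{15}$$

*Stages.* Fix an integer $n\ge8C_2/(a\rho)$, and let $\tau_j=j/n$ and $\lambda_0=\lambda_0^\star=g(0)$. By (14) and Theorem 1(a), we can successively choose zeros $\lambda_j^\star$ of $\mathcal E_{\tau_j}$ with $|\lambda_j^\star-\lambda_{j-1}^\star|\le\rho/8$.

Stage $j$ computes $\lambda_j$ with $|\lambda_j-\lambda_j^\star|\le\eta$. We use $\eta=\rho/8$ for $j<n$, and $\eta=\min\{\rho/8,\varepsilon/C_2\}$ for $j=n$. Let $D$ be the ball of radius $\rho/2$ about $\lambda_{j-1}$. By induction, $D$ contains the ball of radius $\rho/4$ about $\lambda_j^\star$ and lies in the ball of radius $\rho$ about that point.

Start the ellipsoid method from $D$, and treat each center $\lambda$ as follows.

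- If $\lambda\notin D$, keep a half-space through $\lambda$ that contains $D$.
- If $\lambda\in D$, use one round to obtain $E=\mathcal E_{\tau_j}(\lambda)$. If $|E|\le a\eta$, end the stage with $\lambda_j=\lambda$. Otherwise keep $\{\lambda':E^\top(\lambda'-\lambda)\le0\}$.

When the stage ends, (14) with $\tau=\tau'$ gives $|\lambda_j-\lambda_j^\star|\le\eta$.

*Counting rounds.* At a query that does not end the stage, (14) and (15) imply
$$\frac{E^\top(\lambda-\lambda_j^\star)}{|E|}\ge\frac{a|\lambda-\lambda_j^\star|}{C_2N}>\frac{a^2\eta}{(C_2N)^2}.$$
Hence the ball about $\lambda_j^\star$ of radius $\sigma=\min\{\rho/4,\,a^2\eta/(C_2N)^2\}$ is never cut. Comparing volumes, the stage uses at most $1+2m(m+1)\log(\rho/(2\sigma))$ rounds. Since $n$ does not depend on $N$, the total is $O(\log(N/\varepsilon))$. At the last stage, (15) gives the required accuracy. ∎

*Remark 2:* Accuracy $\varepsilon$ in the variables of [1] corresponds to accuracy $\varepsilon/N$ here, so the bound has the same form there. The tuning constants of both algorithms depend on the margin in the criterion and on the regularity of $g$. We have not optimized them.

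### C. Decentralized implementation

Both methods follow the broadcast-and-aggregate pattern of [1].

1. The aggregator announces $z$ and $\tau$.
2. Each player solves (10) using its own data.
3. The aggregator receives the sum of the replies and performs step (12) or an ellipsoid step.

The aggregator never needs an individual reply, and inverting $g$ requires no communication. When $G$ is symmetric, as it is for separable prices, the reply solves the strongly convex program
$$\min_{x_i\in K_i}\ f_i(x_i)+g(z)^\top x_i+\tfrac\tau2\,x_i^\top M(z)x_i .$$

## IV. CHARGING OF ELECTRIC VEHICLES

### A. Formulation of the problem

Let the resources be $m=24$ hourly slots, and let the players be vehicles or fleet operators. As in [1], the price grows with the sum of flexible and inflexible demand:
$$g_r(s_r)=c_r(s_r+\ell_r)^{p_r},\qquad c_r,\ell_r>0,\quad p_r\ge1,\quad P=0.$$
If the only constraint is a total energy requirement and there are no private costs, uniqueness is already known for all these prices [4], [5]. We allow arbitrary convex private data, including ramp limits and battery wear costs that couple different hours. Assumptions 1 and 2 both hold, with $q_r=p_r-1$.

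### B. Admissible price exponents

Suppose that $k$ hours have exponent $p$ and the remaining hours have affine prices. With $q=p-1$, concavity gives
$$\Lambda=k\max_{0\le\mu\le1/k}\varphi(q,\mu).$$
On $[0,1]$, the function $\varphi(q,\cdot)$ attains its maximum $q^2/(4q+8)$ at $\bar\mu=(q+4)/(4q+8)\le\frac12$. For $k\le2$, condition (6) therefore reads $kq^2\le8(q+2)$.

For $k\ge3$ and $q=2(k+1)/(k-1)$, we have $\bar\mu=(3k-1)/(8k)\ge1/k$, so $\Lambda=k\varphi(q,1/k)=2$. Monotonicity in $q$ and (9) show that this value of $q$ is the threshold. The largest exponents that guarantee uniqueness for all populations and private data are thus as follows.

| Nonlinear hours $k$ | 1 | 2 | 3 | 5 | 24 |
|---|---|---|---|---|---|
| Largest $p$ | $5+4\sqrt2\approx10.66$ | $3+2\sqrt3\approx6.46$ | $5$ | $4$ | $73/23\approx3.17$ |

Requiring (1) for all $N$ gives $p\le3$ in every column. The counterexamples above the thresholds involve players with large market shares, such as fleet operators.

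Both algorithms apply on the whole admissible range, including its endpoint. Indeed, whenever $q_r>0$, the local curvature $\beta_r=q_rs_r/(s_r+\ell_r)$ is strictly below $q_r$. Hence $\sum_r\varphi(\beta_r,\mu_r)$ is either zero or strictly below $\Lambda\le2$. By Lemma 3, $(C_\infty)$ is strict, and by Proposition 2 so is every $(C_N)$.

## V. CONCLUSIONS

Under Assumption 1, the inequality $(C_N)$ decides whether a price map gives a unique NE for all strongly convex private costs. For separable, convex and strictly increasing prices, the sharp curvature bound over all populations is set by the number of resources and lies beyond the monotone range. The strict forms of the criteria also give decentralized convergence.

We have not settled the equality case of $(C_N)$ for nonseparable prices with merely convex private costs, nor convergence of the algorithms in the equality case. It would also be useful to know whether a scheme without continuation converges from every initial point under the strict criterion.
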